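# Gaussian Restricted Boltzmann Machines Can Concentrate on Every Positive Exchangeable Model, with a Worst-Case Exponent That No Activation Function Improves

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann Machines (RBMs) with independent Gaussian weights are thought to produce strong higher-order interactions only rarely, unless the hidden activation function is Exponential. We ask which models such an ensemble can make typical. With $N$ visible and $M$ hidden units, we show that both Step and Exponential units can concentrate on any strictly positive exchangeable distribution. The construction uses i.i.d. hidden biases and weights whose mean and variance have size $\log M$. For fixed $N$ and fixed accuracy, it fails with probability $O(M^{-\alpha})$, where
$$\alpha=\frac{(\sqrt N-\sqrt{N-1})^2}{4\sqrt{N(N-1)}}.$$
For the worst-case target, no choice of Gaussian parameters, activation functions or biases independent of the weights improves this exponent. For the parity model on a large visible layer, expected total variation error $\delta\le N^{-2}$ requires $\exp\Theta(N^2\log(1/\delta))$ hidden units, and this many suffice. At subexponential width, even a small constant error is rare for every activation function.

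## 1 Introduction

The distributions that a network produces with random weights give a first description of its inductive bias. RBMs are a convenient setting for this question. They are universal approximators [1], and their visible marginal can be written explicitly as a model of interacting binary variables [2].

Di Sarra and Roudi [3] used this mapping to compute the first two moments of the interactions for Gaussian weights. Their results are exact for the Linear and Exponential activations and perturbative for Step and ReLU. They argued that models with strong higher-order interactions are rare, except with Exponential units, and suggested tailoring the nonlinearity to the data. In related work, Khoo and Pan [4] proved that a wide binary RBM with zero biases and centred weights of variance $1/M$ is nearly uniform. Decelle, Navas Gómez and Seoane [5] studied a preference for low orders during training.

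These results leave open what a Gaussian ensemble can do when its parameters and activation function are chosen as well as possible. Symmetry imposes one restriction. With equal visible biases the ensemble is invariant under permutations of the visible units, so it can only concentrate on an exchangeable distribution. When the weights are chosen individually, such distributions are cheap: $O(N^2)$ Step units suffice [6].

We show that, among strictly positive distributions, symmetry is the only restriction, even for Step units. We then prove a lower bound for all activation functions that matches the convergence exponent of the construction, for every $N\ge2$, on the worst-case targets. The exponent is about $1/(16N^2)$. To our knowledge, neither the universality nor a lower bound of this kind was known.

The construction uses the breakdown of the law of large numbers for sums of exponentials. This is familiar from the Random Energy Model [7, 8] and from associative memories at exponential load [9, 10]. The lower bound starts from the moment inequalities satisfied by mixtures of i.i.d. variables, which were applied to mean-field spin models in [11]. Its new ingredient is a sharp estimate of how far truncating a Gaussian input can violate one of these inequalities.

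Section 2 defines the ensembles, Section 3 gives the construction, and Section 4 gives the lower bounds. Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Restricted Boltzmann Machines with random weights

We specify a hidden unit by a probability measure $\rho_\mu$ on $\mathbb R$ whose cumulant generating function
$$K_\mu(x)=\log\int e^{zx}\rho_\mu(dz)$$
is finite for all real $x$. Its mean activation is $K_\mu'$. The marginal on $v\in\{0,1\}^N$ is
$$q(v)\propto\exp\Big[\sum_i b_iv_i+G(v)\Big],\qquad G(v)=\sum_{\mu=1}^M K_\mu\Big(\sum_i w_{i\mu}v_i\Big).\tag{1}$$
This includes the four activations of [3]. With hidden bias $c$, and up to additive constants,
$$K^{\rm Step}(x)=\log(1+e^{x-c}),\qquad K^{\rm Exp}(x)=e^{x-c}.$$

In a *Gaussian ensemble*, the weights are i.i.d. $\mathcal N(w_0,\sigma^2)$ with $\sigma\ge0$, and the collection of all $b_i$ and $K_\mu$ is independent of the weights. The $b_i$ and $K_\mu$ may be random and may differ between units. All choices may depend on $N$, $M$ and the target. Ensemble averages are written $\langle\cdot\rangle$.

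### 2.1 Interactions and conditional couplings

We identify a state $v$ with its set of active units, and call the size $|v|$ of this set its *level*. A strictly positive target $p$ has interactions $I_S$ defined by $\log p(v)=\sum_{S\subseteq v}I_S$. For distinct $i,j\notin A$, its *conditional coupling* is
$$I_{ij|A}=\log\frac{p(A+i+j)\,p(A)}{p(A+i)\,p(A+j)}=\sum_{S\subseteq A}I_{S+i+j}.$$
The target is exchangeable if $p(v)\propto e^{f(|v|)}$ for some function $f$.

We measure error by the total variation distance $d_{\rm TV}$ and by
$$d_\infty(q,p)=\max_v|\log q(v)-\log p(v)|.$$
The interactions of $q$ and $p$ on $S$ differ by at most $2^{|S|}d_\infty$. Our rates involve the numbers
$$\tau_n=(\sqrt{n+1}-\sqrt n)^2,\qquad \alpha_n=\frac{\tau_n}{4\sqrt{n(n+1)}}=\frac{\tau_n^2}{1-\tau_n^2}.\tag{2}$$
For $n\ge1$ they satisfy $\tau_n\le 1/(4n)$ and $1/(16(n+1)^2)\le\alpha_n\le1/(16n^2)$.

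## 3 Concentration on exchangeable models

**Theorem 1.** *Let $N\ge2$ and $p(v)\propto e^{f(|v|)}$, with $|f(n+1)-f(n)|\le B$ for all $n$. Put $D=(2B+1)N$. For every $M>D$ there are Gaussian parameters $w_0,\sigma$, a common visible bias, and a law for i.i.d. hidden biases with the following properties.*

*(a) With Step units or with Exponential units, for all $0<\varepsilon\le1$,*
$$\Pr[d_\infty(q,p)>\varepsilon]\le 35\cdot2^ND^2\varepsilon^{-2}M^{-\alpha_{N-1}}.$$

*(b) With Step units,*
$$\langle d_{\rm TV}(q,p)\rangle\le4DM^{-\alpha_{N-1}/2}\le 4DM^{-1/(32N^2)}.$$

### 3.1 The ensemble

Set $b_i=b=B+1$ and $a=\sqrt{N(N-1)}-(N-1)\in(0,\frac12)$. For $j=0,\dots,N-1$, define
$$\lambda_j=b-f(j+1)+f(j),\qquad c_j=(j+a)L,$$
where $L>0$ solves $\sum_j\lambda_je^{c_j}=M$. A solution exists because $\lambda_j>0$ and $\sum_j\lambda_j\le D<M$. Draw
$$w_{i\mu}\sim\mathcal N(-L,2L),\qquad \Pr[\text{unit }\mu\text{ has bias }c_j]=\lambda_je^{c_j}/M.\tag{3}$$

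Since $\langle e^w\rangle=1$, the Exponential units with bias $c_j$ contribute $\lambda_j$ on average to every state. At level $n$ this average comes from inputs near $nL$, which have probability roughly $e^{-nL}$. There are enough units to sample these inputs when $n\le j$, and too few when $n>j$. The typical contribution is therefore $\lambda_j\mathbf 1[n\le j]$.

These steps add up to the target. Writing $\Lambda_n=\sum_{j\ge n}\lambda_j$, we have
$$bn+\Lambda_n=f(n)+bN-f(N).\tag{4}$$
With high probability every individual term is small, so Step and Exponential units behave alike. Appendix A makes this argument quantitative.

The ensemble lies on the line $w_0+\sigma^2/2=0$. There, the exact formula of [3] shows that all mean interactions of order at least two vanish for Exponential units. Theorem 1 shows that the same interactions can converge in probability to any prescribed values $I_2,\dots,I_N$, one for each order.

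### 3.2 A pure three-body model

The proof applies to any $b$ for which the $\lambda_j$ are nonnegative and not all zero. Take $N=3$ and $p\propto\exp(Tv_1v_2v_3)$ with $T<0$. The choice $b=0$ leaves only $\lambda_2=|T|$, so all hidden biases are equal:
$$c=\log(M/|T|),\qquad w_0=-c/\sqrt6,\qquad\sigma^2=2c/\sqrt6.$$
As $M\to\infty$, the fields and pairwise interactions of this Step RBM tend to zero in probability, while its three-body interaction tends to $T$. It is non-decaying in the sense of [3] with probability tending to one. These weights lie far outside the small-fluctuation regime in which [3] analyzes Step units.

## 4 Lower bounds for arbitrary activation functions

### 4.1 The optimal exponent

In the last example the exponent is only $\alpha_2=0.0103\ldots$ One might expect a better activation function to converge faster. The next result rules this out.

**Theorem 2.** *For every $J>0$ there are $\varepsilon,c_*>0$ with the following property. Suppose a strictly positive $p$ has a conditional coupling $I_{ij|A}\le-J$ with $|A|=n-1$. Then every Gaussian ensemble with $M\ge1$ hidden units satisfies*
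$$\Pr[d_\infty(q,p)>\varepsilon]\ \ge\ \delta_n(M):=c_*M^{-\alpha_n}\Big(1+\frac{\log M}{n}\Big)^{-1-\alpha_n}.\tag{5}$$

Taking $n=N-1$ matches Theorem 1(a) up to a logarithmic factor.

**Corollary 3.** *Fix $N\ge2$ and a positive exchangeable target with $f(N)-2f(N-1)+f(N-2)<0$. For every sufficiently small fixed $\varepsilon>0$,*
$$\inf\ \Pr[d_\infty(q,p)>\varepsilon]=M^{-\alpha_{N-1}+o(1)}\qquad(M\to\infty),$$
*where the infimum is over all Gaussian ensembles of width $M$. Step and Exponential units both attain this exponent.*

The corollary covers every pure $s$-body lattice gas $f(n)=T\binom ns$ with $T<0$ and $2\le s\le N$.

The obstruction can be seen in the annealed average. For fixed activations,
$$\langle e^{G(v)}\rangle=\prod_\mu\int e^{|v|(w_0z+\sigma^2z^2/2)}\rho_\mu(dz),$$
which is log-convex in $|v|$. If typical values agreed with this average, conditional couplings could not be negative. The discrepancy must come from rare inputs, and those inputs also make the ensemble fail occasionally. Appendix B quantifies this tradeoff for one unit, and Appendix C sums it over the hidden layer.

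### 4.2 Large visible layers

To let $N$ grow, consider the parity model
$$p_J(v)\propto\exp\big[J(-1)^{|v|}\big].$$
It has $I_S=J(-2)^{|S|}$ for nonempty $S$, so its interactions double in magnitude at each order.

**Theorem 4.** *For every $J>0$ there is $c>0$ such that every Gaussian ensemble with $N\ge16$ and $M\ge1$ satisfies*
$$\Pr[d_{\rm TV}(q,p_J)\le c]\le2\exp\Big(-\frac{cN}{\log 2M}\Big)\tag{6}$$
*and*
$$\langle d_{\rm TV}(q,p_J)\rangle\ge\frac{cN}{N+\log M}\,M^{-2/N^2}.\tag{7}$$

By Eq. (6), a fixed neighbourhood of parity is rare whenever $\log M=o(N)$, for Exponential units as for all others. Eq. (7) determines the width needed for high accuracy.

**Corollary 5.** *Fix $J>0$, and let $N$ be sufficiently large and $0<\delta\le N^{-2}$. The least width $M^*$ at which some Gaussian ensemble has $\langle d_{\rm TV}(q,p_J)\rangle\le\delta$ satisfies*
$$\log M^*=\Theta\big(N^2\log(1/\delta)\big).$$

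*Proof.* The upper bound is Theorem 1(b) with $B=2J$. For the lower bound, put $x=N^{-2}\log M^*$. Eq. (7) gives $\delta\ge ce^{-2x}/(1+Nx)\ge ce^{-3x}/N$. Hence $3x\ge\frac12\log(1/\delta)+\log c$. ∎

## 5 Discussion

The rarity of strong higher-order interactions proposed in [3] cannot be extended to all Gaussian ensembles of Step units, because these ensembles reach every positive exchangeable model. For parity at subexponential width, it can be extended to every activation function. On the targets of Corollary 3, tailoring the nonlinearity cannot improve the exponent already attained by the standard binary unit.

Our lower bounds are driven by negative conditional couplings, whatever the order of the interactions that produce them. They do not apply to targets with convex $f$, such as the three-body lattice gas with $T>0$, where faster convergence may be possible. We also leave open whether ReLU units are universal in the sense of Theorem 1, and the optimal width for parity at constant total variation error.

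All these statements concern independent random weights and do not bound the cost of training. The gap between Corollary 5 and the $O(N^2)$ units of [6] shows how much is gained by choosing the weights individually.

## Appendix

### A. Proof of Theorem 1

Write $\tau=\tau_{N-1}$, $\alpha=\alpha_{N-1}$ and $\eta=\Lambda_0e^{-\tau L/4}$. Since $M\le\Lambda_0e^{L\sqrt{N(N-1)}}$, Eq. (2) gives
$$\eta\le\Lambda_0^{1+\alpha}M^{-\alpha}\le D^2M^{-\alpha}.\tag{8}$$

Fix a state $v$ of level $n$. Say that unit $\mu$ has *type* $j$ if its bias is $c_j$, and in that case put $y_\mu=\exp(\sum_iw_{i\mu}v_i-c_j)$. The $y_\mu$ are independent. For real $\theta$, Eq. (3) gives
$$\sum_\mu\langle y_\mu^{1+\theta};\ \text{type }j\rangle=\lambda_j\exp\big(L[n\theta^2+\theta(n-j-a)]\big).\tag{9}$$

Set $\theta_+=a/(2N-2)$ and $\theta_-=(1-a)/(2N)$, and note that
$$\frac{a^2}{N-1}=\frac{(1-a)^2}{N}=\tau.$$
If $j\ge n$, then $n\le N-1$, and at $\theta=\theta_+$ the bracket in Eq. (9) is at most $(N-1)\theta_+^2-a\theta_+=-\tau/4$. If $j<n$, then at $\theta=-\theta_-$ it is at most $N\theta_-^2-(1-a)\theta_-=-\tau/4$. Therefore
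$$\sum_\mu\langle y_\mu^{1+\theta_+};\ \text{type}\ge n\rangle+\sum_\mu\langle y_\mu^{1-\theta_-};\ \text{type}<n\rangle\le\eta.\tag{10}$$
At $\theta=0$, Eq. (9) gives $\sum_\mu\langle y_\mu;\ \text{type}\ge n\rangle=\Lambda_n$.

Put $\bar y_\mu=y_\mu\mathbf 1[y_\mu\le1]$. The last two facts imply
$$\sum_\mu\Pr[y_\mu>1]\le\eta,\qquad\sum_\mu\langle\bar y_\mu^2\rangle\le\eta,\qquad\Big|\sum_\mu\langle\bar y_\mu\rangle-\Lambda_n\Big|\le\eta.\tag{11}$$
In particular, $\langle(\sum_\mu\bar y_\mu-\Lambda_n)^2\rangle\le\eta+\eta^2$.

**Part (a).** We may assume $\eta\le1$. Outside an event of probability at most
$$\eta+32\eta/\varepsilon^2+2\eta/\varepsilon\le35\eta/\varepsilon^2,$$
all $y_\mu\le1$, $|\sum y_\mu-\Lambda_n|\le\varepsilon/4$, and $\frac12\sum y_\mu^2\le\varepsilon/4$. Then both $\sum y_\mu$ and $\sum\log(1+y_\mu)$ lie within $\varepsilon/2$ of $\Lambda_n$. If this holds for all $v$, Eq. (4) gives $d_\infty\le\varepsilon$ after normalization. A union bound and Eq. (8) prove (a).

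**Part (b).** It suffices to bound the expectation by $4\sqrt\eta$, so assume $\eta\le1/16$. Let $\mathcal E$ be the event that $y_\mu\le e^N$ for all units and all states. Since $N\theta_-\le\frac12$, Eq. (10) gives
$$\Pr[\mathcal E^c]\le2^Ne^{1/2-N}\eta\le\eta.$$

Define
$$X_v=e^{-\Lambda_n}\prod_\mu\big(1+y_\mu\mathbf 1[y_\mu\le e^N]\big).$$
On $\mathcal E$ we have $q(v)\propto p(v)X_v$, and hence $d_{\rm TV}\le\sum_vp(v)|X_v-1|$.

For $y\le e^N$ we have $y\le2y^{1-\theta_-}$. Applying this to the types below $n$, and using independence, gives $\langle X_v\rangle\le e^{2\eta}\le1+3\eta$. Also $\log X_v\ge\sum_\mu(\bar y_\mu-\bar y_\mu^2/2)-\Lambda_n$, so Eq. (11) gives
$$\langle(1-X_v)_+\rangle\le\langle(-\log X_v)_+\rangle\le\sqrt\eta+\tfrac32\eta.$$
Since $|X_v-1|=X_v-1+2(1-X_v)_+$, we conclude that $\langle d_{\rm TV}\rangle\le2\sqrt\eta+7\eta\le4\sqrt\eta$. ∎

### B. Log-convexity after truncation

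In this appendix and the next, $C$ and the constants in $O(\cdot)$ are absolute. Let $\xi$ be a standard Gaussian, with density $\phi$ and distribution function $\Phi$. Fix $n\ge1$ and $r\in\mathbb R$, write $\tau=\tau_n$, and set
$$x_\ell(\xi)=\ell r+\sqrt\ell\,\xi\quad(\ell=n-1,n,n+1),\qquad \omega(\pi)=\pi^{1-\tau^2}\Big(1+\frac1{2n}\log\frac1\pi\Big).$$
On $(0,1]$, the function $\omega(\pi)$ is increasing, $\omega(\pi)/\pi$ is decreasing, and $\omega(\pi)\ge\pi$.

**Lemma 6.** *Let $K$ be the cumulant generating function of $\rho$, and let $U=[-u_-,u_+]$ with $1\le u_\pm<\infty$. Suppose that $K(x_\ell(\xi))\le k_\ell+1$ for all $\xi\in U$ and all three $\ell$. Put*
$$Z_\ell=\langle e^{K(x_\ell(\xi))};\ \xi\in U\rangle,\qquad \pi_\pm=\Phi(-u_\pm),\qquad W=\omega(\pi_-)+\omega(\pi_+).$$
*Then*
$$(Z_n-CWe^{k_n})_+^2\le(Z_{n-1}+CWe^{k_{n-1}})(Z_{n+1}+CWe^{k_{n+1}}).$$

*Proof.* Let $\kappa(z)=rz+z^2/2$ and $P(y)=\Phi(u_+-y)-\Phi(-u_--y)$. Completing the square gives
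$$Z_\ell=\int e^{\ell\kappa(z)}P(z\sqrt\ell)\,\rho(dz).$$
Define
$$\beta_\pm=\min\Big(u_\pm,\frac n{u_\pm}\Big),\qquad z_\pm=\frac{2(u_\pm+\beta_\pm)}{\sqrt n+\sqrt{n+1}},\qquad \tilde Z_\ell=\int_{[-z_-,z_+]}e^{\ell\kappa(z)}P(z\sqrt n)\,\rho(dz).$$
By Cauchy–Schwarz, $\tilde Z_n^2\le\tilde Z_{n-1}\tilde Z_{n+1}$. It therefore suffices to prove
$$Z_n-\tilde Z_n\le CWe^{k_n},\qquad\tilde Z_{n\pm1}-Z_{n\pm1}\le CWe^{k_{n\pm1}}.\tag{12}$$

We bound the contributions of $z\ge0$. Those of $z<0$ follow by reversing the signs of $z$, $r$ and $\xi$. Write $u=u_+$ and $\beta=\beta_+$, so that
$$z_+\sqrt n=(1-\tau)(u+\beta),\qquad z_+\sqrt{n+1}=(1+\tau)(u+\beta).$$
We use the identity
$$e^{\ell\kappa(z)}\phi(u-z\sqrt\ell+t)=e^{zx_\ell(u)}\phi(u)\,e^{(z\sqrt\ell-u)t-t^2/2}\tag{13}$$
and the inequality $\tau ut-t^2/2\le\tau^2u^2/2$.

*Level $n$, with $z>z_+$.* Here $u-z\sqrt n\le\tau u-\beta/2$ and $P(z\sqrt n)\le\int_0^\infty\phi(u-z\sqrt n-t)\,dt$. Eq. (13) gives
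$$e^{n\kappa(z)}P(z\sqrt n)\le e^{zx_n(u)}\,\phi(u)e^{\tau^2u^2/2}\,\frac2\beta.\tag{14}$$

*Level $n+1$, with $0\le z\le z_+$.* Put $\Delta=z(\sqrt{n+1}-\sqrt n)\le2\tau(u+\beta)\le u/n$. Then
$$P(z\sqrt n)-P(z\sqrt{n+1})\le\int_0^\Delta\phi(u-z\sqrt{n+1}+t)\,dt.$$
Since $z\sqrt{n+1}-u\le\tau u+2\beta$ and $\beta\Delta\le1$, Eq. (13) gives
$$e^{(n+1)\kappa(z)}\big[P(z\sqrt n)-P(z\sqrt{n+1})\big]\le e^{zx_{n+1}(u)}\,\phi(u)e^{\tau^2u^2/2}\,\frac{e^2u}{n}.\tag{15}$$

*Level $n-1$, with $0\le z\le z_+$.* Here $P(z\sqrt n)-P(z\sqrt{n-1})\le\Phi(-u_--z\sqrt{n-1})$. Thus
$$e^{(n-1)\kappa(z)}\big[P(z\sqrt n)-P(z\sqrt{n-1})\big]\le\langle e^{zx_{n-1}(\xi)};\ \xi<-u_-\rangle\le e^{zx_{n-1}(-u_-)}\pi_-.\tag{16}$$

For $u\ge1$, the standard Gaussian tail bounds give $\phi(u)\le2u\pi_+$ and $u^2\le2\log(1/\pi_+)$. Together with $1/\beta\le1/u+u/n$, they yield
$$\phi(u)e^{\tau^2u^2/2}\Big(\frac1\beta+\frac un\Big)\le C\omega(\pi_+).$$
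Now integrate Eqs. (14)–(16) against $\rho$. At either endpoint $\xi$ of $U$ we have $\int e^{zx_\ell(\xi)}\rho(dz)\le e^{k_\ell+1}$, which proves Eq. (12). ∎

### C. Proof of Theorem 2

A *square at level $n$* is a family $\mathcal Q=\{A,\,A+i,\,A+j,\,A+i+j\}$ with $|A|=n-1$.

**Proposition 7.** *For every $J>0$ there are $\varepsilon,c_*>0$ with the following property. Let the $K_\mu$ be deterministic, and let $h$ be a deterministic function on a square at level $n$ with*
$$h(A)-h(A+i)-h(A+j)+h(A+i+j)\le-J.\tag{17}$$
*Then, for i.i.d. Gaussian weights,*
$$\Pr\Big[\max_{S\in\mathcal Q}|G(S)-h(S)|>2\varepsilon\Big]\ge\delta_n(M).$$

*Proof.* Take $\varepsilon<\min(J/8,1/4)$. If $\sigma=0$, then $G$ is a deterministic convex function of the level, and the probability is one. Otherwise, rescaling the hidden variables reduces the problem to weights $\mathcal N(r,1)$.

Put $\delta=\delta_n(M)\le c_*$, and suppose that the probability is less than $\delta$. We derive a contradiction when $\varepsilon$ and $c_*$ are small enough in terms of $J$ alone.

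*Step 1: individual units fluctuate little.* Let $k_{\mu\ell}$ be a median of $K_\mu(x_\ell(\xi))$. Put $R_{\mu\ell}=K_\mu(x_\ell(\xi))-k_{\mu\ell}$, and let $\hat R_{\mu\ell}$ be this variable clipped to $[-1,1]$. We claim that, at each of the three levels,
$$\sum_\mu\Pr[|R_{\mu\ell}|>1]\le C\delta,\qquad\sum_\mu\langle\hat R_{\mu\ell}^2\rangle\le C(\varepsilon^2+\delta).\tag{18}$$

Let $Y_\mu$ be the difference of two independent copies of $R_{\mu\ell}$, taken independently over $\mu$. Our supposition gives $\Pr[|\sum Y_\mu|>4\varepsilon]\le2\delta$. We use two classical symmetrization inequalities [12, §V.5], valid for $t>0$:
$$\Pr[|R_{\mu\ell}|>t]\le2\Pr[|Y_\mu|>t],\qquad\Pr\big[\max_\mu|Y_\mu|>t\big]\le2\Pr\Big[\Big|\sum_\mu Y_\mu\Big|>t\Big].$$
The second inequality and independence give $\sum_\mu\Pr[|Y_\mu|>1]\le-\log(1-4\delta)$. The first inequality then gives the first bound in Eq. (18).

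For $0\le t\le1$, each $\langle\cos tY_\mu\rangle$ lies in $[0,1]$, and their product is at least $1-8\varepsilon^2-4\delta$. Hence $\sum_\mu\langle1-\cos tY_\mu\rangle\le C(\varepsilon^2+\delta)$. Integrate over $t\in[0,1]$ and use $1-(\sin y)/y\ge\min(y^2,1)/7$. The first symmetrization inequality now gives the second bound in Eq. (18).

*Step 2: locating $h$.* Define
$$m_{\mu\ell}=k_{\mu\ell}+\langle\hat R_{\mu\ell}\rangle,\qquad m_\ell=\sum_\mu m_{\mu\ell}.$$
Let $S\in\mathcal Q$ have level $\ell$. By Eq. (18) and Chebyshev's inequality, $|G(S)-m_\ell|\le C\sqrt{\varepsilon^2+\delta}$ with probability at least $1/2$. Since $G(S)$ is also within $2\varepsilon$ of $h(S)$ with probability greater than $1/2$,
$$|h(S)-m_\ell|\le C\sqrt{\varepsilon^2+\delta}.\tag{19}$$

*Step 3: truncation.* Choose $u_0$ with $\Phi(-u_0)=\delta/M$, and put
$$U_\mu=\{\xi\in[-u_0,u_0]:\ R_{\mu\ell}\le1\text{ for all three }\ell\}.$$
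This is a closed interval because $K_\mu$ is convex. By Eq. (18), its two Gaussian tail probabilities satisfy $\sum_\mu(\pi_{\mu-}+\pi_{\mu+})\le C\delta$. In particular, every $U_\mu$ contains $[-1,1]$, so Lemma 6 applies. Let $W_\mu$ be the corresponding error.

The monotonicity properties of $\omega$ imply $\omega(\pi)\le\omega(\bar\pi)(1+\pi/\bar\pi)$. Taking $\bar\pi=\delta/M$ gives
$$\sum_\mu W_\mu\le CM\omega(\delta/M)\le C\delta^{1-\tau^2}M^{\tau^2}\Big(1+\frac1n\log\frac M\delta\Big).$$
Put $Q=1+(\log M)/n$. Eqs. (2) and (5) give $\delta^{1-\tau^2}M^{\tau^2}=c_*^{1-\tau^2}/Q$, and the last bracket is at most $Q(4+\log(1/c_*))$. Therefore
$$\sum_\mu W_\mu\le C\sqrt{c_*}.\tag{20}$$

*Step 4: approximate convexity.* Put $V_\mu=\sum_\ell\langle\hat R_{\mu\ell}^2\rangle$. For $R\le1$ we have $|e^R-1-\hat R|\le\hat R^2$. Also $\Pr[\xi\notin U_\mu]\le W_\mu$. The quantities in Lemma 6 thus satisfy
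$$e^{-k_{\mu\ell}}Z_{\mu\ell}=1+\langle\hat R_{\mu\ell}\rangle+O(V_\mu+W_\mu).$$
Both $V_\mu$ and $W_\mu$ are small by Eqs. (18) and (20), and $\langle\hat R_{\mu\ell}\rangle^2\le V_\mu$. Taking logarithms in Lemma 6 yields
$$m_{\mu,n-1}-2m_{\mu n}+m_{\mu,n+1}\ge-C(V_\mu+W_\mu).$$
Sum over $\mu$ and apply Eqs. (17)–(20). This gives $J\le C(\varepsilon+\sqrt{c_*})$, which is false for sufficiently small $\varepsilon$ and $c_*$. ∎

To prove Theorem 2, condition on the $b_i$ and $K_\mu$, and set
$$h(S)=\log\frac{p(S)}{p(\emptyset)}-\sum_{k\in S}b_k.$$
The left side of Eq. (17) is then $I_{ij|A}$. Since $G(\emptyset)=0$, the bound $d_\infty\le\varepsilon$ implies $|G(S)-h(S)|\le2\varepsilon$ for all $S$. Proposition 7 gives Eq. (5). ∎

### D. Proof of Theorem 4

Constants may now depend on $J$. Take $\varepsilon$ from Proposition 7, fix an integer $1\le n\le N/4$, and write $\delta=\delta_n(M)$. We embed independent squares near the middle level of the cube.

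Independently of the RBM, choose a uniform ordering of the visible units and a uniform even integer $m\in[N/2-\sqrt N,N/2]$. Since $N\ge16$, we have $m\ge n$. Let $v^0$ consist of the first $m$ units and $H$ of the first $m-n$. Among the last $N-m$ units, take
$$k=\lfloor N/(2n+2)\rfloor\ge N/(8n)$$
consecutive disjoint blocks of size $n+1$. In each block, use the ordering to fix a square at level $n$. Say that the block *fails* if, for some $S$ in its square,
$$\Big|\log\frac{q(H\cup S)}{q(v^0)}-\log\frac{p_J(H\cup S)}{p_J(v^0)}\Big|>2\varepsilon.$$
Let $F$ be the fraction of blocks that fail.

*Blocks often fail.* Condition on the ordering, $m$, the biases, the activations, and all weights of the units in $v^0$. The failure events are then independent. If $x_\mu^H$ is the input from $H$, the function $K_\mu(x_\mu^H+\cdot)-K_\mu(x_\mu^H)$ is the cumulant generating function of a tilted measure. Each test therefore has the form of Proposition 7. The left side of Eq. (17) equals $-4J$, because $m$ is even. Each block fails with probability at least $\delta$, and Chernoff's bound gives
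$$\mathbb E F\ge\delta,\qquad\Pr[F\le\delta/2]\le e^{-k\delta/8}.\tag{21}$$

*An accurate RBM has few failures.* Now fix the RBM, and call $v$ *bad* if $|\log(q(v)/p_J(v))|>\varepsilon$. Since $p_J(v)\ge e^{-2J}2^{-N}$, at most $C2^Nd_{\rm TV}$ states are bad. A block can fail only if one of the five states in its test is bad.

Given $m$, each of these states is uniform on a level within $\sqrt N+1$ of $N/2$. Such a level has at least $2^N/(C\sqrt N)$ states, and $m$ takes at least $\sqrt N/4$ values. Each test state thus equals any given $v$ with probability at most $C2^{-N}$. Hence
$$\mathbb E[F\mid\text{RBM}]\le C_1d_{\rm TV}(q,p_J).\tag{22}$$

Eqs. (21) and (22), together with Markov's inequality, give
$$\langle d_{\rm TV}\rangle\ge\frac{\delta}{C_1},\qquad\Pr\Big[d_{\rm TV}\le\frac\delta{4C_1}\Big]\le2\Pr[F\le\delta/2]\le2e^{-k\delta/8}.$$

For Eq. (6), take $n=\lceil\log2M\rceil$, so that $\delta$ is bounded below by a positive constant. If this $n$ exceeds $N/4$, then $N/\log 2M<10$, and Eq. (6) is trivial for small $c$.

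For Eq. (7), take $n=\lfloor N/4\rfloor\ge\max(4,N/5)$. Then $\alpha_n(1+1/n)\le2/N^2$. Since $1+(\log M)/n\le M^{1/n}$,
$$\delta\ge\frac{c_*M^{-2/N^2}}{1+5(\log M)/N},$$
which proves the claim. ∎
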